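# On the Low-SNR Capacity of Nonadaptive Hard-Decision Detection with Linear Combining

Claude

*Autonomous unpublished manuscript*

**Abstract.** The low-SNR capacity of the additive white Gaussian noise (AWGN) channel is analyzed when the receiver makes a bounded number of hard decisions per symbol. Each decision compares a linear combination of the received samples with a threshold. The combinations and thresholds are fixed in advance, but they may span any block length and be designed jointly with the code. The capacity in nats per symbol is shown to fall short of $\mathrm{SNR}$ by an amount between constant multiples of $(\mathrm{SNR}/\log(1/\mathrm{SNR}))^{5/3}$ and $\mathrm{SNR}^{5/3}$. Hence the bit energy of $-1.59$ dB can be approached with as few decisions as a QPSK detector makes, but only with zero wideband slope. Regardless of bandwidth, $\epsilon^{-3/2+o(1)}$ such decisions per bit are necessary and sufficient to come within a factor $1+\epsilon$ of this bit energy. The exponent $5/3$ is also obtained for coherent fading with finite fourth moment, and for PSK over memoryless noncoherent Rician fading.

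## I. Introduction

The energy lost by making hard decisions before decoding is a long-standing concern in power-limited communication. Pierce [1] found the bit energy of hard-detected phase-shift keying (PSK) at zero spectral efficiency. Gursoy [3] computed the wideband slope, in the sense of Verdú [2], for every constellation size $M$, and treated frequency modulation in [4]. Hard-detected QPSK requires $0.369$ dB. As $M\to\infty$ this falls only to $-0.542$ dB, whereas soft detection reaches $-1.59$ dB. Koch and Lapidoth [5] showed that an asymmetric one-bit quantizer does reach $-1.59$ dB. They also proved that, with a one-bit quantizer acting on each sample separately, this requires flash signaling and hence zero wideband slope. That is the earlier result closest to ours.

A receiver can also combine its samples linearly before deciding. Rini et al. [6] and Bernardo et al. [8] bounded the capacity when the combining is within one channel use. Khalili et al. [7] introduced combining across a block of channel uses, which is the model adopted here, and analyzed it at high SNR.

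In this paper we determine, up to a logarithmic factor, how far such combining can improve the low-SNR tradeoff of [3] when the comparators are fixed in advance. A simple repetition scheme achieves $\mathrm{SNR}-O(\mathrm{SNR}^{5/3})$ with QPSK. Our main result is that no code and no fixed linear front end, of any block length, can improve the exponent $5/3$. In particular, zero wideband slope at $-1.59$ dB is unavoidable for every finite number of decisions per symbol. We know of no earlier converse of this kind for unrestricted block length.

Counting the cells cut out by the comparators, as Thao and Vetterli [9] did, bounds the error in reconstructing the received signal. A decoder, however, needs only the message, and the code might be chosen so that the cells near each codeword are thin in just the directions that matter. We exclude this with the spread lemma, developed for the sunflower problem by Alweiss et al. [10] and refined by Frankston et al. [11].

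## II. Channel Model

The received samples in a block of $N$ symbols are
$$r_k=h_ks_k+n_k,\qquad k=1,\dots,N,$$
where the $n_k$ are independent circularly symmetric Gaussian variables of variance $N_0$. The input satisfies $E\sum_k|s_k|^2\le N\mathcal E$, and $\mathrm{SNR}=\mathcal E/N_0$. Until Section IV we take $h_k=1$. Stacking real and imaginary parts and dividing by $\sqrt{N_0/2}$ gives
$$Y=X+Z\in\mathbb R^n,\qquad n=2N,\qquad E|X|^2\le n\,\mathrm{SNR},$$
where $Z$ is standard Gaussian and independent of $X$.

A *detector with $m$ comparators* consists of unit vectors $a_j\in\mathbb R^n$ and thresholds $t_j\in\mathbb R$, for $j\in[m]=\{1,\dots,m\}$. These do not depend on $Y$. The decoder sees only
$$Q=(Q_1,\dots,Q_m),\qquad Q_j=\mathbf 1\{\langle a_j,Y\rangle\ge t_j\}.$$
With a budget of $b>0$ decisions per real dimension, the capacity in nats per symbol is
$$C_b(\mathrm{SNR})=\sup\frac1N I(X;Q).$$
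The supremum is over all $N$, all admissible inputs, and all detectors with $m\le bn$. Smaller rates are achieved by coding over repeated blocks, and larger rates are excluded by Fano's inequality. The QPSK detector has $b=1$, and the $M$-PSK detector of [3] can be realized with $b\le M/2$.

Logarithms are natural, and $H_2$ is the binary entropy function in nats. A *$p$-random set* contains each element of $[m]$ independently with probability $p$. For $T\subseteq[m]$, we write $\Pi_T$ for the orthogonal projection onto $\operatorname{span}\{a_j:j\in T\}$.

## III. Hard Decisions over AWGN Channels

We begin with the construction, which combines repetition with a companding quantizer [13].

**Theorem 1.** If $0<\mathrm{SNR}\le b^{-2}$, then QPSK inputs achieve
$$C_b(\mathrm{SNR})\ge \mathrm{SNR}-12\,b^{-2/3}\,\mathrm{SNR}^{5/3}.$$

*Proof:* Let $\xi=\pm1$ be equiprobable, and let $\bar Y=\alpha\xi+\bar Z$ with $\alpha\ge0$ and $\bar Z$ standard Gaussian. Let $\hat Y$ be a quantized value of $\bar Y$. We have $E[\xi|\bar Y]=\tanh(\alpha\bar Y)$, and comparison with linear estimation gives $E\tanh^2(\alpha\bar Y)\ge\alpha^2/(1+\alpha^2)$. By Pinsker's inequality and the Lipschitz property of $\tanh$,
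$$
\begin{aligned}
2I(\xi;\hat Y)&\ge E\big[E[\xi|\hat Y]^2\big]
=E\tanh^2(\alpha\bar Y)-E\operatorname{Var}\big(\tanh(\alpha\bar Y)\,\big|\,\hat Y\big)\\
&\ge\alpha^2-\alpha^4-\alpha^2E(\bar Y-\hat Y)^2 .
\end{aligned}\tag{1}
$$

Divide the range of $\arctan\bar Y$ into $K$ equal intervals, which takes $K-1$ comparators. Let $\hat Y$ be the point nearest zero in the closure of the cell containing $\bar Y$. The mean value theorem gives $|\bar Y-\hat Y|\le\pi(1+\bar Y^2)/K$. For $\alpha\le1$ we have $E(1+\bar Y^2)^2\le15$, and therefore
$$2I(\xi;\hat Y)\ge\alpha^2-\alpha^4-150\,\alpha^2/K^2. \tag{2}$$
For $\alpha>1$ the right side is negative, so (2) holds for all $\alpha$.

Now send each QPSK symbol $L$ times and add the $L$ received samples. After scaling, each quadrature component is the channel above with $\alpha^2=L\,\mathrm{SNR}$. The budget allows $K=\lfloor bL\rfloor+1\ge bL$ cells per component. The rate per symbol is thus at least
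$$\mathrm{SNR}\left(1-L\,\mathrm{SNR}-\frac{150}{b^2L^2}\right).$$
Take $L=\lceil7(b^2\mathrm{SNR})^{-1/3}\rceil\le8(b^2\mathrm{SNR})^{-1/3}$, and note that $8+150/49<12$. $\square$

For the converse we need the spread lemma [10], [11] in the form of a coupling. A random set $S\subseteq[m]$ is *$\sigma$-spread* if $\Pr(T\subseteq S)\le\sigma^{|T|}$ for every $T\subseteq[m]$. The proof below is the resampling argument of Mossel, Niles-Weed, Sun and Zadik [12], with Jensen's inequality in place of their truncation.

**Lemma 1.** Let $S$ be $\sigma$-spread with $0<\sigma<1/4$, let $k\ge0$ be an integer, and put $p=1-(1-4\sigma)^k$. Then $S$ can be coupled with a $p$-random set $B$ so that $E|S\setminus B|\le2^{-k}E|S|$.

*Proof:* We use induction on $k$, the case $k=0$ being trivial. Let $\pi$ be the law of $S$, let $q=4\sigma$, and let $\nu$ be the law of a $q$-random set. Draw $B_1\sim\nu$ independently of $S$ and put $\Omega=S\cup B_1$. Then
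$$\Pr(\Omega=\omega\mid S=s)=\nu(\omega)\,q^{-|s|}\,\mathbf 1\{s\subseteq\omega\}.$$
Write $\zeta(\omega)=\Pr(\Omega=\omega)/\nu(\omega)$. With fresh randomness, draw $S'$ from the conditional law of $S$ given $\Omega$. Then $S'\sim\pi$, and
$$\Pr(S=s,S'=s',\Omega=\omega)=\frac{\pi(s)\pi(s')\nu(\omega)}{q^{|s|+|s'|}\,\zeta(\omega)}\,\mathbf 1\{s\cup s'\subseteq\omega\}.$$
Summing over $\omega$ gives
$$E\big[\zeta(\Omega)\,4^{|S\cap S'|}\,2^{-|S|}\big]=\sum_s\pi(s)2^{-|s|}\sum_{s'}\pi(s')\sigma^{-|s\cap s'|}\le1,$$
because the inner sum is at most $\sum_{T\subseteq s}\sigma^{-|T|}\Pr(T\subseteq S)\le2^{|s|}$. The quantity $E\log\zeta(\Omega)$ is a relative entropy, so it is nonnegative. Jensen's inequality then yields $E|S\cap S'|\le E|S|/2$.

The set $S'\setminus B_1$ is contained in $S\cap S'$. Since $S$ is independent of $B_1$, this set is $\sigma$-spread conditionally on each value of $B_1$. Apply the case $k-1$ to each of these conditional laws, and call the resulting set $B_2$. Its conditional law does not depend on $B_1$, so $B_1\cup B_2$ is $p$-random. The pair $(S',B_1\cup B_2)$ is the required coupling. $\square$

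The following is our main result. The bound does not involve the dimension $n$.

**Theorem 2.** There is an absolute constant $\rho_0\in(0,1)$ such that the following holds with $c=10^{-6}$. For every $n$, every detector with $m$ comparators, every $0<\rho\le\rho_0$, and every input with $E|X|^2\le\rho m$,
$$I(X;Q)\le\frac m2\left[\rho-c\left(\frac{\rho}{\log(1/\rho)}\right)^{5/3}\right]. \tag{3}$$

*Proof:* The plan is as follows. We give the decoder a slightly noisier copy of $Y$, which forfeits a fraction $\tau$ of the energy. Only the roughly $m\sqrt\tau$ comparators near their thresholds can recover this fraction, and to do so their directions must capture much of $X$. Lemma 1 replaces these directions by a set independent of $X$. An input concentrated on so few directions, chosen independently of it, loses a fraction of order $\rho/\sqrt\tau$ even with soft detection. The two losses balance near $\tau=\rho^{2/3}$.

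Set
$$P=\rho m,\quad \ell=\log\frac1\rho,\quad \tau=\frac{\rho^{2/3}}{\ell^{5/3}},\quad \delta=20\sqrt{\tau\ell},\quad A=\frac{\delta}{2\tau},\quad R=\lceil3\ell\rceil .$$
We must show that $I(X;Q)\le(1-c\tau)P/2$. Throughout, $\rho$ is sufficiently small, and $o(\cdot)$ refers to $\rho\to0$ uniformly in $n$, $m$, the detector and the input. Note that $2^{-R}\le\rho^2$ and $mH_2(2\rho^2)=o(\tau P)$.

We may assume that $X$ takes finitely many values. Indeed, by Carathéodory's theorem, some finitely supported input has the same law of $Q$, the same $H(Q|X)$ and the same $E|X|^2$.

*Step 1: Side information.* Write $Y=U+V$ with
$$U=(1-\tau)X+\sqrt{1-\tau}\,Z_1,\qquad V=\tau X+\sqrt\tau\,Z_2,$$
where $Z_1,Z_2$ are standard Gaussian and $X,Z_1,Z_2$ are independent. Then
$$I(X;U)\le(1-\tau)P/2. \tag{4}$$

A genie discloses $U$, and then discloses parts of $V$ in rounds $i=0,\dots,R$. It maintains a growing subspace $\mathcal W$, initially $\mathcal W_{-1}=\{0\}$. Let $\mathcal W_i$ be this subspace at the end of round $i$, and let $\Pi_i$ be the projection onto it. Put $J_0=[m]$ and $S_0=\emptyset$. Round $i$ has three parts, of which (a) is skipped when $i=0$.

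(a) Compute the estimated margins $\hat g_{j,i}=\langle a_j,U+\Pi_{i-1}V\rangle-t_j$ and the set of unsettled comparators
$$J_i=\{j\in J_{i-1}:|\hat g_{j,i}|\le\delta2^{1-i}\}.$$
Scan $J_i$ in increasing order. Whenever $\operatorname{dist}(a_j,\mathcal W)>2^{-i}$, put $j$ in a set $S_i$ and adjoin $a_j$ to $\mathcal W$.

(b) Let $a_j^\perp$ denote the component of $a_j$ orthogonal to the current $\mathcal W$. While some $j\in[m]$ satisfies $|\langle a_j^\perp,X\rangle|>A|a_j^\perp|$, put the least such $j$ in a set $D_i$ and adjoin $a_j$ to $\mathcal W$.

(c) Disclose $D_i$ and $V_i=(\Pi_i-\Pi_{i-1})V$.

The complete record is $G=(U,D_0,V_0,\dots,D_R,V_R)$. The sets $J_i,S_i$ can be computed from the record preceding $D_i$. The subspace $\mathcal W_i$ can be computed from that record together with $D_i$.

Let $\mathcal F_i$ be generated by $X$ and the record through round $i$, and let $\mathcal F_{-1}$ be generated by $(X,U)$. Then $D_i$ and $\mathcal W_i$ are $\mathcal F_{i-1}$-measurable. Orthogonal components of a standard Gaussian vector are independent. By induction, therefore, $(I-\Pi_i)Z_2$ is standard Gaussian on $\mathcal W_i^\perp$ given $\mathcal F_i$.

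Part (a), or $|a_j|=1$ when $i=0$, ensures that
$$\operatorname{dist}(a_j,\mathcal W_i)\le2^{-i}\qquad\text{for } j\in J_i. \tag{5}$$
Each selection in part (b) increases the squared norm of the projection of $X$ onto $\mathcal W$ by more than $A^2=100\ell/\tau$. Hence
$$E\sum_i|D_i|\le\frac{\tau P}{100\ell}. \tag{6}$$
Subadditivity of entropy and concavity of $H_2$ then give
$$\sum_iH(D_i)\le(R+1)\,m\,H_2\!\left(\frac{\tau\rho}{100\ell(R+1)}\right)=\left(\frac1{60}+o(1)\right)\tau P. \tag{7}$$

*Step 2: The record almost determines the decisions.* Let $g_j=\langle a_j,Y\rangle-t_j$ be the true margin. Call $j$ *regular* if
$$|g_j-\hat g_{j,i}|\le\delta\operatorname{dist}(a_j,\mathcal W_{i-1})\qquad\text{for all }1\le i\le R.$$
Write $w$ for the distance on the right. Given $\mathcal F_{i-1}$, the difference $g_j-\hat g_{j,i}=\langle(I-\Pi_{i-1})a_j,V\rangle$ is Gaussian with variance $\tau w^2$. By part (b) of round $i-1$, its mean has magnitude at most $\tau Aw=\delta w/2$. Thus
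$$\Pr(j\text{ is not regular})\le2Re^{-\delta^2/(8\tau)}=2R\rho^{50}\le\rho^2. \tag{8}$$

If a regular $j$ lies in $J_{i-1}\setminus J_i$, then (5) shows that $g_j$ has the sign of $\hat g_{j,i}$. If instead it lies in $J_i$ with $i\ge1$, then
$$|g_j|\le4\delta2^{-i}. \tag{9}$$
Given $X$, the margin $g_j$ is Gaussian with unit variance, so $\Pr(|g_j|\le4\delta2^{-R})\le\rho^2$. Each $Q_j$ can therefore be guessed from $G$ with error probability at most $2\rho^2$. By Fano's inequality,
$$H(Q|G)\le mH_2(2\rho^2)=o(\tau P). \tag{10}$$

*Step 3: The selected comparators are spread.* Let $S=\bigcup_iS_i$, and let $S^*$ be the set of regular members of $S$. We claim that $S^*$ is $4R\delta$-spread given $X=x$, for each $x$.

Fix $T\subseteq[m]$ and an assignment of a round $i(j)\in\{1,\dots,R\}$ to each $j\in T$. Order $T$ by round, and by index within a round. Let $w_j$ be the distance of $a_j$ from the span of its predecessors in $T$. These distances are deterministic.

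Suppose that every $j\in T$ is regular and belongs to $S_{i(j)}$. The predecessors of $a_j$ are in $\mathcal W$ when $j$ is selected, so $w_j>2^{-i(j)}$. By (9), $|g_j|\le4\delta w_j$ for all $j\in T$. Given only $X=x$ and the margins of its predecessors, $g_j$ is Gaussian with standard deviation $w_j$. The supposed event thus has probability at most $(8\delta/\sqrt{2\pi})^{|T|}\le(4\delta)^{|T|}$. Summing over the $R^{|T|}$ assignments proves the claim.

For each $x$, apply Lemma 1 with $\sigma=4R\delta$ and $k=R$, and draw $B$ given $(X,S^*)$ according to the resulting coupling. Given any value of $X$, the set $B$ is $p$-random with the same parameter
$$p\le16R^2\delta\le3000\,\rho/\tau. \tag{11}$$
Therefore $B$ is independent of $X$, although it may depend on the noise.

Let $F=S\setminus B$. Lemma 1 and (8) give
$$E|F|\le2\rho^2m,\qquad H(F)\le mH_2(2\rho^2)=o(\tau P). \tag{12}$$
Finally, define $\beta=E|\Pi_BX|^2$.

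*Step 4: The information in the record.* Since $F$ depends on all the rounds, we first work with a fixed set $f\subseteq[m]$. Let $\mathcal L_i=\mathcal W_i\cap\mathcal W_{i-1}^\perp$ be the space in which $V_i$ lies. Put
$$\mathcal L_i'=\mathcal L_i\cap\operatorname{span}\{a_j:j\in(S_0\cup\dots\cup S_i)\setminus f\},$$
and let $\mathcal L_i''$ be the orthogonal complement of $\mathcal L_i'$ in $\mathcal L_i$. The span above has codimension at most $|f|+\sum_k|D_k|$ in $\mathcal W_i$. Hence
$$\dim\mathcal L_i''\le|f|+\sum_k|D_k|. \tag{13}$$

We define a reference law $\mathsf R_f$ for the record given $U$, which does not involve $X$. In round $i$, draw $D_i$ from its true marginal law $\pi_{D_i}$, and compute $\mathcal L_i',\mathcal L_i''$ from the record so far. Then draw $V_i$ as a centered Gaussian vector with independent coordinates, of variance $\tau$ in $\mathcal L_i'$ and $9\tau$ in $\mathcal L_i''$.

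Let $\Lambda_{f,i}$ be the ratio of the true density of $V_i$ given $\mathcal F_{i-1}$ to this reference density, and let $\Lambda_f=\prod_i\Lambda_{f,i}$. At the realized record, the true law given $(X,U)$ has density $\Lambda_f/\prod_i\pi_{D_i}(D_i)$ with respect to $\mathsf R_f$.

Mutual information is at most the average divergence from any reference law. We use the mixture $\sum_f\pi_F(f)\mathsf R_f$, where $\pi_F$ is the law of $F$, and bound its density below by the term with $f=F$. This gives
$$I(X;G|U)\le\sum_iH(D_i)+H(F)+E\log\Lambda_F. \tag{14}$$

Let $\varphi_{\mu,\theta}$ be the Gaussian density with mean $\mu$ and variance $\theta$. For $\theta\ge1$, direct integration gives
$$\int\frac{\varphi_{\mu,1}^2}{\varphi_{0,\theta}}=\frac{\theta}{\sqrt{2\theta-1}}\exp\frac{\mu^2}{2\theta-1}.$$
Apply this to the coordinates of $V_i/\sqrt\tau$, with $\theta=1$ or $9$, and note that $9/\sqrt{17}<e$. If $X_i',X_i''$ are the projections of $X$ onto $\mathcal L_i',\mathcal L_i''$, we obtain
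$$E[\Lambda_{f,i}|\mathcal F_{i-1}]\le\exp\left(\tau|X_i'|^2+\frac\tau{16}|X_i''|^2+\dim\mathcal L_i''\right).$$
The exponent is $\mathcal F_{i-1}$-measurable. The spaces $\mathcal L_i$ are mutually orthogonal, so by (13) the exponents sum to at most
$$\Gamma_f=\tau|\Pi_{S\setminus f}X|^2+\frac\tau{16}|X|^2+(R+1)\Big(|f|+\sum_k|D_k|\Big).$$
Successive conditioning now shows that $E[\Lambda_fe^{-\Gamma_f}]\le1$ for every fixed $f$. Consequently, whatever the dependence of $F$ on the other variables,
$$E\big[\pi_F(F)\Lambda_Fe^{-\Gamma_F}\big]\le\sum_f\pi_F(f)\,E\big[\Lambda_fe^{-\Gamma_f}\big]\le1.$$
Jensen's inequality gives $E\log\Lambda_F\le H(F)+E\Gamma_F$.

Since $S\setminus F\subseteq B$, (6) and (12) give
$$E\Gamma_F\le\tau\beta+\left(\frac1{16}+\frac3{100}+o(1)\right)\tau P.$$
We have $I(X;Q)\le I(X;U)+I(X;G|U)+H(Q|G)$. Combine the last two bounds of this step with (4), (7), (10), (12) and (14). As $\frac1{16}+\frac3{100}+\frac1{60}<\frac18$, the result is
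$$I(X;Q)\le\frac{(1-\tau)P}2+\tau\beta+\frac{\tau P}8. \tag{15}$$

*Step 5: Two cases.* If $\beta\le P/4$, then (15) gives $I(X;Q)\le P/2-\tau P/8$, which suffices.

Suppose that $\beta>P/4$. Let $Z'$ be standard Gaussian and independent of $(X,B)$. Since $B$ is independent of $X$,
$$I(X;Q)\le I(X;Y)=I(X;X+Z'\mid B).$$
For $0<u\le1$, take as reference the centered Gaussian law with covariance $I+u\Pi_B$. The mean rank of $\Pi_B$ is at most $pm$, so
$$
\begin{aligned}
I(X;Q)&\le\frac P2-\frac{u\beta}{2(1+u)}+\frac{pm}2\left(\log(1+u)-\frac u{1+u}\right)\\
&\le\frac P2-\frac{uP}{16}+\frac{750\,u^2P}{\tau}.
\end{aligned}
$$
Here we used (11) and $\log(1+u)-u/(1+u)\le u^2/2$. The choice $u=\tau/24000$ gives $I(X;Q)\le P/2-\tau P/768000$. This proves (3). $\square$

*Remark 1:* Theorem 2 has an averaged form. Let the input law and the detector depend on a random state $h$ known to the decoder, with $Z$ independent of $(X,h)$. Suppose that, for a real number $\bar m$, there are at most $\bar m$ comparators and $E|X|^2\le\rho\bar m$. Then (3) holds for $I(X;Q|h)$, with $\bar m$ in place of $m$.

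To see this, fix a sequence of independent draws of $h$ along which the conditional energies and mutual informations obey the strong law of large numbers. Run the first $k$ systems independently side by side, and let $P_k$ be their total energy. Add comparators, which cannot reduce the mutual information, until there are $m_k=\lceil\max\{k\bar m,P_k/\rho\}\rceil$. Apply (3), divide by $k$, and use $m_k/k\to\bar m$.

Taking $\bar m=bn$ and $\rho=\mathrm{SNR}/b$, and using Theorem 1, we obtain the low-SNR behavior of the capacity.

**Corollary 1.** If $0<\mathrm{SNR}\le\min\{\rho_0b,\,b^{-2}\}$, then
$$\frac{c}{b^{2/3}}\left(\frac{\mathrm{SNR}}{\log(b/\mathrm{SNR})}\right)^{5/3}\le\mathrm{SNR}-C_b(\mathrm{SNR})\le\frac{12}{b^{2/3}}\,\mathrm{SNR}^{5/3}.$$
In particular, for every finite $b>0$,
$$\dot C_b(0)=1,\qquad \ddot C_b(0):=\lim_{\mathrm{SNR}\to0}\frac{2\,(C_b(\mathrm{SNR})-\mathrm{SNR})}{\mathrm{SNR}^2}=-\infty .$$
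The minimum bit energy is $E_b/N_0=\log2$, or $-1.59$ dB, and the wideband slope $2\dot C_b(0)^2/(-\ddot C_b(0))$ is zero.

Because Theorem 2 is free of the dimension, it also applies when bandwidth is unlimited. An input and a detector have bit energy
$$\frac{E_b}{N_0}=\frac{E|X|^2}{2I(X;Q)}\log2$$
and use $m\log2/I(X;Q)$ decisions per bit. Let $\mathsf m(\epsilon)$ be the infimum of the latter quantity over all dimensions, inputs and detectors with $E_b/N_0\le(1+\epsilon)\log2$.

**Corollary 2.** There are absolute constants $c_1,c_2>0$ such that, for all sufficiently small $\epsilon>0$,
$$\frac{c_1\,\epsilon^{-3/2}}{\log^{5/2}(1/\epsilon)}\le\mathsf m(\epsilon)\le c_2\,\epsilon^{-3/2}.$$

*Proof:* For the upper bound, use Theorem 1 with $b=1$ and $12\,\mathrm{SNR}^{2/3}=\epsilon/(1+\epsilon)$. The scheme makes two decisions per symbol and carries at least $\mathrm{SNR}/(1+\epsilon)$ nats per symbol.

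For the lower bound, put $\rho=(\epsilon/c)^{3/2}(2\log(1/\epsilon))^{5/2}$. For small $\epsilon$ we have $\rho\le\rho_0$ and $\log(1/\rho)\le2\log(1/\epsilon)$. If $m\le E|X|^2/\rho$, then Remark 1 with $\bar m=E|X|^2/\rho$ gives $2I(X;Q)\le(1-\epsilon)E|X|^2$. This contradicts the assumed bit energy. Hence $m>E|X|^2/\rho\ge2I(X;Q)/\rho$. $\square$

*Remark 2:* The assumption that the comparators are fixed cannot be dropped. If each threshold may depend on earlier decisions, binary search allows $K=2^{\lfloor bL\rfloor}$ in (2). Taking $L$ of order $\log(1/\mathrm{SNR})$ then reduces the shortfall to $O(\mathrm{SNR}^2\log(1/\mathrm{SNR}))$. For fixed comparators, we have not determined whether the logarithmic factor in Corollary 1 can be removed. The constants have not been optimized.

For design purposes, most of the gain over symbolwise detection comes from very short repetitions. Take $b=1$, the budget of the QPSK detector, and use Max's $(L+1)$-level quantizer [14] in (1). For $L=2,3,7$ its mean-squared errors are $0.1902$, $0.1175$ and $0.0345$. The corresponding bit energies at zero spectral efficiency are $-0.68$, $-1.05$ and $-1.44$ dB. Thus $L=2$ already passes the limit of $-0.542$ dB in [3]. The last fraction of a decibel is the expensive part. By Corollary 2, the spectral efficiency within a factor $1+\epsilon$ of the minimum bit energy is $O(b\,\epsilon^{3/2}\log^{5/2}(1/\epsilon))$, whereas it is of order $\epsilon$ with soft detection.

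## IV. Hard Decisions over Fading Channels

### A. Coherent Fading Channels

Let $\{h_k\}$ be stationary, ergodic, independent of the input and the noise, and known only at the receiver. The vectors $a_j$ and thresholds $t_j$ may now depend on the fading coefficients of the block. The capacity $C_b$ is defined as before, with the mutual information conditioned on these coefficients.

**Theorem 3.** Fix $b>0$, and assume that $\mu=E|h_1|^2>0$ and $E|h_1|^4<\infty$. There are constants $c_3,c_4>0$, depending on $b$ and the fading law, such that for all sufficiently small $\mathrm{SNR}$,
$$c_3\left(\frac{\mathrm{SNR}}{\log(1/\mathrm{SNR})}\right)^{5/3}\le\mu\,\mathrm{SNR}-C_b(\mathrm{SNR})\le c_4\,\mathrm{SNR}^{5/3}. \tag{16}$$

*Proof:* Let $X$ be the normalized vector of the products $h_ks_k$, so that $E|X|^2\le n\mu\,\mathrm{SNR}$. The left inequality follows from Remark 1 with $\bar m=bn$ and $\rho=\mu\,\mathrm{SNR}/b$.

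For the right inequality, use the scheme of Theorem 1 with maximal-ratio combining. Then (2) applies with $\alpha^2=\mathrm{SNR}\sum_{k=1}^L|h_k|^2$. We have $E\alpha^2=L\mu\,\mathrm{SNR}$ and $E\alpha^4\le L^2\mathrm{SNR}^2E|h_1|^4$. The rate is therefore at least
$$\mu\,\mathrm{SNR}-L\,\mathrm{SNR}^2E|h_1|^4-\frac{150\,\mu\,\mathrm{SNR}}{b^2L^2}.$$
Take $L=\lceil\mathrm{SNR}^{-1/3}\rceil$. $\square$

### B. Noncoherent Fading Channels

Now let the $h_k$ be independent proper complex Gaussian variables with mean $d\ne0$ and variance $\gamma^2$, unknown at both ends. As in [3], we restrict the input to phase modulation, $|s_k|^2=\mathcal E$. The phases may have any joint law.

**Theorem 4.** For each fixed $b>0$, the capacity under this input restriction satisfies (16) with $\mu=|d|^2$ for all sufficiently small $\mathrm{SNR}$.

*Proof:* Given the input, the variables $(h_k-d)s_k+n_k$ are independent and circularly symmetric Gaussian with variance $\gamma^2\mathcal E+N_0$. Their law does not depend on the input. The channel is therefore an AWGN channel with signal-to-noise ratio
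$$\frac{|d|^2\,\mathrm{SNR}}{1+\gamma^2\,\mathrm{SNR}}=|d|^2\,\mathrm{SNR}+O(\mathrm{SNR}^2).$$
Both bounds of Corollary 1 apply at this ratio, since the converse covers all inputs and the construction uses QPSK. The $O(\mathrm{SNR}^2)$ term is negligible in (16). $\square$

With Rician factor $\mathsf K=|d|^2/\gamma^2$, the minimum received bit energy of PSK is thus $(1+1/\mathsf K)\log2$. For $\mathsf K=1$ this is $1.42$ dB, compared with $3.379$ dB for hard-detected QPSK and $2.467$ dB as $M\to\infty$ in [3]. In both fading models, linear combining removes the first-order loss due to hard decisions, and the wideband slope at the resulting bit energy is zero.
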